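# A Short Proof of the Greedy Bound for Pattern Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large collection of frequent patterns can be summarized by listing it greedily, so that each new pattern improves the frequency estimates as much as possible. Suppose that frequencies are antimonotone, that each is estimated by the largest known superpattern frequency, and that the loss is a sum of convex, strictly increasing functions of the absolute errors. Mielikäinen and Mannila showed that the first $k$ patterns then achieve at least $(e-1)/e$ of the best decrease of loss achievable by $k$ patterns. We derive this from a single counting inequality, a deterministic form of an averaging step of Young, and we need the error function only to be nondecreasing. We also shorten their NP-hardness proof for the maximum absolute error. An example over a general partial order shows that the constant is optimal and that no constant bounds the ratio of the losses themselves.

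## 1 Introduction

The output of a pattern discovery algorithm is often too large to read. One remedy is to sort it so that a reader who stops early can still estimate the frequencies of the remaining patterns. For instance, a reader who has seen $ABC$ with frequency $0.3$ and $ABD$ with frequency $0.4$ may take $0.4$ as the estimate for $AB$.

Mielikäinen and Mannila [1] studied the greedy ordering for this estimation method. Their main result, Theorem 3 of [1], says that for sums of convex, strictly increasing functions of the errors, every prefix decreases the loss by at least $(e-1)/e$ times as much as the best subcollection of the same size.

In this paper we prove that result from one observation. Take any $k$ patterns and add each of them separately to the current prefix. For any given pattern, one of these $k$ extensions estimates it at least as well as the $k$ patterns do together, and none estimates it worse than the prefix does. Adding up the errors gives the whole analysis of a greedy step.

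Section 2 compares this argument with earlier ones and says what it owes to them. Section 3 proves the bound under two conditions on the loss. Section 4 treats maximums of superpattern frequencies, giving first the hardness result and then the main theorem. Section 5 contains the example, and Section 6 concludes.

## 2 Background and Related Work

Let $\mathcal P$ be a finite collection of $n$ patterns with frequencies $fr:\mathcal P\to[0,1]$ and a partial order $\preceq$. We assume that the frequencies are *antimonotone*: $p\preceq q$ implies $fr(p)\ge fr(q)$. The standard example is that of *frequent sets*. There the data is a sequence of sets called rows, $fr(X)$ is the fraction of rows containing $X$, the collection consists of all $X$ with $fr(X)\ge\sigma$, and the order is inclusion.

The constant $1-1/e$ is classical. Cornuéjols, Fisher and Nemhauser [2] obtained it for facility location by duality, and Nemhauser, Wolsey and Fisher [3] extended it to monotone submodular functions. The main theorem of [1] can be deduced from either result. The proof in [1] argues with the decrease of loss in one step and then sums a geometric series; see also the thesis [4].

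Two direct analyses for $k$-medians are closer to ours.

- Hsu and Telgarsky [5, Lemma 2.1] partition the points into the clusters of a reference solution. They bound the greedy gain by the largest positive excess cost of a cluster.
- Young [6, Section 6], [7, Lemma 2.2] draws a random center from a fractional solution of a linear program, and then reassigns each customer to it at random. This is the closest earlier argument.

Inequality (1) below is what Young's estimate becomes for an integral solution, and the idea of averaging over the members of that solution is not ours. Our simplification is to obtain the estimate by counting $k$ terms. The proof needs no linear program or random experiment, no clusters or positive parts, and no submodularity or expansion into marginal gains. It is a leaner route to the known contraction by the factor $1-1/k$, and we do not claim a new mechanism behind the constant.

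## 3 Pattern Ordering and Additive Losses

Suppose that each pattern $p$ incurs a real penalty $\ell_p(\mathcal S)$ when only the frequencies in $\mathcal S\subseteq\mathcal P$ are known. The *loss* and the *decrease of loss* are

$$L(\mathcal S)=\sum_{p\in\mathcal P}\ell_p(\mathcal S),\qquad \Delta(\mathcal S)=L(\emptyset)-L(\mathcal S).$$

For an ordering $p_1,\dots,p_n$ of $\mathcal P$, write $\mathcal P_i=\{p_1,\dots,p_i\}$ and $\mathcal P_0=\emptyset$. The ordering is *greedy* if

$$L(\mathcal P_{i+1})\le L(\mathcal P_i\cup\{q\})\qquad\text{for all } 0\le i<n \text{ and } q\in\mathcal P\setminus\mathcal P_i .$$

These are exactly the solutions of the pattern ordering problem of [1]. Ties may be broken arbitrarily.

**Lemma 1.** *Assume that for every $p\in\mathcal P$:*

*(a) $\ell_p(\mathcal T)\le\ell_p(\mathcal S)$ whenever $\mathcal S\subseteq\mathcal T$;*

*(b) every nonempty $\mathcal S$ has a member $q$ with $\ell_p(\{q\})=\ell_p(\mathcal S)$.*

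*Then every greedy ordering and every $\mathcal S\subseteq\mathcal P$ of size $k\ge1$ satisfy $\Delta(\mathcal P_k)\ge\frac{e-1}{e}\Delta(\mathcal S)$.*

*Proof.* Fix $i<k$ and consider the $k$ extensions $\mathcal P_i\cup\{q\}$ with $q\in\mathcal S$. None has smaller loss than $\mathcal P_{i+1}$, by the greedy choice if $q\notin\mathcal P_i$ and by (a) otherwise. For each $p$, the extension by the $q$ from (b) has penalty at most $\ell_p(\mathcal S)$, and the other $k-1$ have penalty at most $\ell_p(\mathcal P_i)$, both by (a). Summing over $p$ gives

$$k\,L(\mathcal P_{i+1})\;\le\;\sum_{q\in\mathcal S}L(\mathcal P_i\cup\{q\})\;\le\;L(\mathcal S)+(k-1)\,L(\mathcal P_i).\tag{1}$$

That is, $L(\mathcal P_{i+1})-L(\mathcal S)\le(1-1/k)\bigl(L(\mathcal P_i)-L(\mathcal S)\bigr)$. The gap $L(\mathcal P_i)-L(\mathcal S)$ starts at $\Delta(\mathcal S)\ge0$, so after $k$ steps

$$\Delta(\mathcal S)-\Delta(\mathcal P_k)\le(1-1/k)^k\,\Delta(\mathcal S)\le\Delta(\mathcal S)/e. \qquad\square$$

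## 4 Case Study: Estimating from Superpatterns

From now on the frequency of $p$ is estimated by

$$\psi(p,\mathcal S)=\max\bigl(\{fr(q):q\in\mathcal S,\ p\preceq q\}\cup\{0\}\bigr).$$

By antimonotonicity $\psi(p,\mathcal S)\le fr(p)$, so the absolute error is $fr(p)-\psi(p,\mathcal S)$.

We begin with the hardness result, Theorem 2 of [1], which concerns the maximum error and is not needed for the main theorem. The proof in [1] starts from set cover and adds rows to equalize the frequencies of the items. Starting from a graph makes those rows unnecessary, because every edge has two ends. We use the fact that vertex cover is NP-complete for simple graphs of maximum degree three [8].

**Theorem 1.** *Given a list $\mathcal P$ of frequent sets with their frequencies, a rational $\epsilon$ and an integer $k$, it is NP-complete to decide whether some $\mathcal S\subseteq\mathcal P$ of size at most $k$ makes every absolute error at most $\epsilon$.*

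*Proof.* Membership in NP is immediate. Take a simple graph with $m\ge4$ vertices and maximum degree at most three. The items are its edges, and each vertex $v$ contributes a row $d_v$ consisting of the edges at $v$. Put $\sigma=\epsilon=1/m$.

The frequent sets are the subsets of the rows, so there are at most $8m$ of them. The empty set has frequency $1$, a single edge has frequency $2/m$, and every other frequent set has frequency $1/m$.

Sets of the last kind always have error at most $\epsilon$. A single edge has error at most $\epsilon$ exactly when it lies in a member of $\mathcal S$. The empty set has error at most $\epsilon$ exactly when it belongs to $\mathcal S$, since $1-2/m>\epsilon$.

Thus $\mathcal S$ is feasible if and only if it contains $\emptyset$ and its members cover all edges. Each member can be enlarged to a row. Hence a feasible $\mathcal S$ of size at most $c+1$ exists if and only if the graph has a vertex cover of size at most $c$. $\square$

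The next statement contains Theorem 3 of [1], where $f$ is required to be convex and strictly increasing.

**Theorem 2 (main theorem).** *Let the frequencies be antimonotone, let $f:[0,1]\to\mathbb R$ be nondecreasing, and let*

$$L(\mathcal S)=\sum_{p\in\mathcal P}f\bigl(|fr(p)-\psi(p,\mathcal S)|\bigr).$$

*For $1\le k\le n$, let $\mathcal P_k^*$ be a subcollection of size $k$ with the smallest loss. Then every greedy ordering satisfies*

$$\Delta(\mathcal P_k)\ge\frac{e-1}{e}\,\Delta(\mathcal P_k^*).$$

*Proof.* Apply Lemma 1 to $\ell_p(\mathcal S)=f\bigl(fr(p)-\psi(p,\mathcal S)\bigr)$. Condition (a) holds because enlarging $\mathcal S$ cannot lower the maximum $\psi(p,\mathcal S)$. Condition (b) holds because a single $q\in\mathcal S$ attains this maximum; if no $q\in\mathcal S$ has $p\preceq q$, any member will do. $\square$

## 5 Example: The Limits of the Guarantee

The abstract of [1] speaks of an $e/(e-1)$ approximation, and Lemma 2 of [1] states this factor for the loss itself. The factor is valid for the decrease of loss, as Theorem 2 shows, but it fails for the loss. A small instance with greedy loss $4$ and optimal loss $1$ appears already in [4, Section 4.2].

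The following adaptation of the familiar tight instance for maximum coverage shows that the ratio of losses is unbounded. It also shows that the constant in Theorem 2 is optimal, as it is known to be for facility location [2].

**Theorem 3.** *For every $k\ge2$ there are a partially ordered pattern collection with antimonotone frequencies and a greedy ordering for $f(t)=t$ such that*

$$\frac{\Delta(\mathcal P_k)}{\Delta(\mathcal P_k^*)}=1-\frac{(k-1)^k}{k^k+1}\qquad\text{and}\qquad\frac{L(\mathcal P_k)}{L(\mathcal P_k^*)}=(k-1)^k+1 .$$

*Proof.* The patterns are the words $x=(x_0,\dots,x_k)\in\{1,\dots,k\}^{k+1}$ together with $2k$ maximal patterns $a_1,\dots,a_k,b_1,\dots,b_k$. The only strict relations are $x\prec a_j$ when $x_0=j$, and $x\prec b_j$ when $x_j=1$. All frequencies are $1$. The loss therefore counts the patterns that are neither chosen nor below a chosen one, and $L(\emptyset)=k^{k+1}+2k$.

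After $b_1,\dots,b_i$ have been chosen, $u_i=k^{k+1}(1-1/k)^i$ words are still counted. Adding any $a_j$, or any $b_j$ with $j>i$, lowers the loss by $1+u_i/k$. Adding a word lowers it by at most $1$. So a greedy ordering may begin with $b_1,\dots,b_k$, and then

$$L(\mathcal P_k)=u_k+k=k(k-1)^k+k.$$

The collection $\{a_1,\dots,a_k\}$ has loss $k$. This is optimal, since any $k$ patterns omit at least $k$ maximal ones. Both ratios follow. $\square$

As $k$ grows, the first ratio tends to $1-1/e$. The second exceeds $e/(e-1)$ for every $k\ge2$. The hypothesis of Lemma 2 of [1] is a rearrangement of (1) with $\mathcal S=\mathcal P_k^*$, so it holds in this example, and that lemma is false as stated.

## 6 Conclusions

We have derived the greedy guarantee for pattern ordering from one counting inequality. Besides the additivity of the loss, the proof uses two facts about maximums of superpattern frequencies: knowing more patterns never hurts, and each estimate is supplied by a single known pattern. Methods that combine several known frequencies, such as maximum entropy estimation, need not have these properties, and our argument gives no guarantee for them.

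## References

1. Mielikäinen, T., Mannila, H.: The pattern ordering problem. In: Knowledge Discovery in Databases: PKDD 2003. Springer-Verlag (2003)
2. Cornuéjols, G., Fisher, M.L., Nemhauser, G.L.: Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science* **23** (1977) 789–810
3. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* **14** (1978) 265–294
4. Mielikäinen, T.: Summarization Techniques for Pattern Collections in Data Mining. PhD thesis, University of Helsinki (2005) arXiv:cs/0505071
5. Hsu, D., Telgarsky, M.: Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv:1607.06203 (2016)
6. Young, N.E.: K-medians, facility location, and the Chernoff-Wald bound. In: Proceedings of the Eleventh Annual ACM-SIAM Symposium on Discrete Algorithms (2000) 86–95
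7. Young, N.E.: An improved approximation algorithm for $k$-Median. arXiv:2511.12230 (2025)
8. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. *Theoretical Computer Science* **1** (1976) 237–267
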